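\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A short proof of the ordering of periodic discrete\\ prolate spheroidal sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete Fourier extension problem leads to a contiguous $M\times N$ block of the unitary DFT matrix of length $L$. The singular vectors of this block can be computed as eigenvectors of two tridiagonal matrices. To justify a fast algorithm, Matthysen and Huybrechs stated that for $M\geq N$ the tridiagonal eigenvalues and the singular values come in the same order, and derived this by continuation from a theorem of Slepian. We give a direct proof for all integers $1\leq M,N\leq L$, based on dividing a polynomial by its linear factors. It uses only Parseval's identity, the intermediate value theorem and the min-max principle. The nonzero singular values decrease strictly, apart from the value $1$, which occurs $\max(0,M+N-L)$ times. The proof covers this repeated value as well as the case $M<N$, which was left unproved in the original paper.
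\end{abstract}

\section{Introduction}

A smooth function on $[-1,1]$ need not be periodic to be well approximated by a Fourier series, provided the series has a longer period $2T$. This is the Fourier extension (FE) technique \cite{Boyd,Bruno}. Fitting $N$ coefficients to $M$ equispaced samples gives a least squares problem whose matrix $A$ is a block of a DFT matrix of length $L$. Most singular values of $A$ are very close to $1$ or to $0$. The few that remain form the plunge region.

The singular vectors of $A$ are the periodic discrete prolate spheroidal sequences (P-DPSSs) of Jain and Ranganath \cite{Jain} and Gr\"unbaum \cite{Grunbaum}, studied further by Xu and Chamzas \cite{Xu}. They are also eigenvectors of a tridiagonal matrix that commutes with $A'A$. One of the two ${\mathcal O}(N\log^2N)$ algorithms of Matthysen and Huybrechs \cite{MH} asks a tridiagonal eigensolver for just those vectors that belong to the plunge region. For this one has to know that the two spectra are ordered alike, which commutation alone does not imply. That is the content of their theorem \cite[\S4.1, Theorem 1]{MH}.

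The proof in \cite{MH}, the only one we know of, is a continuation argument of the kind introduced by Slepian and Pollak \cite{SlepianPollak}. It starts from Slepian's ordering theorem \cite{Slepian} for the limit $M\to\infty$ and extends the commutation relation to non-integer $M$. It then combines perturbation theory with a distinctness result from \cite{Xu} to rule out crossings of eigenvalues. Later, Dirckx, Huybrechs and Ongenae \cite{Dirckx} collected the formulas for blocks of all sizes, without proofs. For certain square blocks, Casper and Yakimov \cite{Casper} separated the tridiagonal eigenvalues that belong to the singular value $1$ from the others.

In this paper we prove the theorem with $L$, $M$ and $N$ held fixed, for all integers $1\leq N\leq M\leq L$. Regard the $j$th tridiagonal eigenvector, counted from $0$, as a polynomial $p$. By Sturm's theorem, $p$ has at least $j$ zeros on the arc of the unit circle that carries the samples. Dividing out one of these zeros gives a polynomial that is at least as concentrated on the samples as $p$, and the same holds for all linear combinations of $p$ and the $j$ quotients. So the singular value of $p$ is at most the $j$th one. Since this is true for every $j$, equality holds throughout.

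No property of prolate sequences is assumed. The argument also allows repeated singular values, which do occur when $M+N>L+1$, and it gives the case $M<N\leq L$ by transposition. We treat only the ordering. The logarithmic width of the plunge region is a separate ingredient of the algorithms and is not reproved here.

The tools have a long history. The orthogonality of the quotients is the usual computation behind Gauss and Szeg\H{o} quadrature \cite{Jones}. Zeros of eigenpolynomials of Toeplitz matrices were studied by Delsarte and Genin \cite{Delsarte} and by Trench \cite{Trench}. From Trench we take the device of inserting a trigonometric factor that changes sign together with the shifted symbol. A close relative of our Lemma~\ref{lem:zeros} in the continuous setting is Melkman's theorem \cite{Melkman} that the zeros of a prolate spheroidal wave function are optimal interpolation points. Our contribution is to use these ideas to read off the position of a singular value from a count of zeros, and so to remove the continuation.

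\subsection{Overview of the paper}

The notation and Parseval's identity are in \S\ref{sec:fe}. The classical facts about the tridiagonal matrices are recalled, with proofs, in \S\ref{sec:pdpss}. The new argument and its consequences are in \S\ref{sec:order}, and \S\ref{sec:example} works out a small example.

\section{Fourier extensions}\label{sec:fe}

\subsection{Problem formulation}

Fix integers $1\leq N\leq M\leq L$, and write $M=2m+1$, $N=2n+1$ and $h=\pi/L$. The discrete FE matrix is
\begin{equation}\label{eq:A}
A_{l,k}=\frac{1}{\sqrt L}\,e^{2\ii hlk},\qquad l=-m,\dots,m,\quad k=-n,\dots,n.
\end{equation}
In \cite{MH}, the numbers $m$, $n$ and $L=2Tm$ are integers and $T>1$, so that indeed $L\geq M$. We allow half-integer $m$ and $n$ too, with all indices running in unit steps. A prime denotes the conjugate transpose, and $\sigma_0\geq\dots\geq\sigma_{N-1}$ are the singular values of $A$.

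\subsection{Polynomials on the unit circle}

Identify a vector $f\in\mathbb C^N$ with the polynomial $f(z)=\sum_{k=-n}^n f[k]z^{k+n}$, of degree less than $N$. Let
\[
c=\cos hM,\qquad \Gamma=\{z:|z|=1,\ \Re z>c\},\qquad z_l=e^{2\ii hl},\quad l=-m,\dots,L-1-m.
\]
The $L$ nodes $z_l$ are equispaced on the unit circle. The $M$ nodes with $l\leq m$ lie on the arc $\Gamma$, and the others do not. Parseval's identity and the formula $(Af)[l]=L^{-1/2}e^{-2\ii hnl}f(z_l)$ give
\begin{equation}\label{eq:parseval}
g'f=\frac1L\sum_{l}f(z_l)\overline{g(z_l)},\qquad
g'A'Af=\frac1L\sum_{z_l\in\Gamma}f(z_l)\overline{g(z_l)}.
\end{equation}
A nonzero $f$ cannot vanish at $M\geq N$ points. Hence $A$ is injective and $0<\sigma_j\leq1$.

\section{Periodic discrete prolate spheroidal sequences}\label{sec:pdpss}

Let $b(x)=\frac12(\cos 2hx-\cos hM)$, which is positive for $|x|<M/2$ and zero at $x=\pm M/2$. The real symmetric $M\times M$ matrix $T_{M,N}$ is defined by
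\[
(T_{M,N}\,y)[l]=b(l-\tfrac12)\,y[l-1]-\cos(2hl)\cos(hN)\,y[l]+b(l+\tfrac12)\,y[l+1],\qquad l=-m,\dots,m.
\]
Since $b(l+\frac12)=\sin(h(m+1+l))\sin(h(m-l))$, this is the difference operator of \cite{MH}, with centred indices. Exchanging $M$ and $N$ gives the $N\times N$ matrix $T_{N,M}$.

We need three known properties. The first two belong to the basic theory of the P-DPSSs \cite{Grunbaum,Xu}. The third is one half of Sturm's oscillation theorem \cite{GK}, which we verify with the standard ground state identity.

\begin{enumerate}[(i)]
\item\label{p:simple} \emph{Both matrices have simple eigenvalues, and each eigenvector is even or odd.}

The off-diagonal entries are positive, so an eigenvector is determined by its eigenvalue and its first entry. Both matrices commute with reversal of the index.

\item\label{p:inter} \emph{$T_{M,N}A=AT_{N,M}$. Consequently, $T_{N,M}$ commutes with $A'A$.}

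Because $b(\pm M/2)=0$, for all $l$ and $k$ the ratio $(T_{M,N}A)_{l,k}/A_{l,k}$ equals
\begin{align*}
&b(l-\tfrac12)e^{-2\ii hk}+b(l+\tfrac12)e^{2\ii hk}-\cos 2hl\cos hN\\
&\quad=\cos h\cos 2hl\cos 2hk-\ii\sin h\sin 2hl\sin 2hk-\cos 2hk\cos hM-\cos 2hl\cos hN.
\end{align*}
This is symmetric under $(l,M)\leftrightarrow(k,N)$, so it also equals $(AT_{N,M})_{l,k}/A_{l,k}$. Taking adjoints, $A'AT_{N,M}=A'T_{M,N}A=T_{N,M}A'A$.

\item\label{p:sturm} \emph{Let $\phi$ be a continuous real function whose samples $u[l]=\phi(l)$ form an eigenvector of $T_{M,N}$, with eigenvalue $\theta$. Then $\phi$ has at least as many distinct zeros in $[-m,m]$ as $T_{M,N}$ has eigenvalues above $\theta$.}

Let $r$ be the number of $l$ with $u[l]=0$ plus the number with $u[l]u[l+1]<0$. Then $\phi$ has at least $r$ zeros. The real vectors $y[l]=g_lu[l]$, with $g_l=g_{l+1}$ whenever $u[l]u[l+1]<0$, form a subspace of codimension at most $r$. For these vectors the eigenvalue equation gives
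\[
y'(\theta I-T_{M,N})y=\sum_{l=-m}^{m-1}b(l+\tfrac12)\,u[l]u[l+1]\,(g_{l+1}-g_l)^2\geq0.
\]
By the min-max principle, at most $r$ eigenvalues exceed $\theta$.
\end{enumerate}

\section{Ordering of the singular values}\label{sec:order}

Property (\ref{p:sturm}) turns a position in the tridiagonal spectrum into a number of zeros. It remains to turn a number of zeros into a position among the singular values. The tridiagonal matrices play no part in this step.

\subsection{Dividing out zeros}

\begin{lem}\label{lem:zeros}
Let $1\leq N\leq M\leq L$ and $A'Ap=\lambda p$ with $p\neq0$. If the polynomial $p$ has distinct zeros $a_1,\dots,a_r$ on $\Gamma$, then $\sigma_r^2\geq\lambda$. If moreover $r\geq1$ and $\lambda<1$, then $\sigma_{r-1}^2>\lambda$.
\end{lem}

\begin{proof}
By \eqref{eq:parseval}, on polynomials of degree less than $N$ we have the Hermitian form
\[
Q(f,g):=g'(A'A-\lambda I)f=\frac1L\sum_l w_l\,f(z_l)\overline{g(z_l)},\qquad
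w_l=\begin{cases}1-\lambda,& z_l\in\Gamma,\\ -\lambda,& z_l\notin\Gamma.\end{cases}
\]
The eigenvector $p$ is $Q$-orthogonal to all of them, and $w_l(\Re z_l-c)\geq0$ for every $l$. Put $q_j=p/(z-a_j)$, so that
\[
zq_j=a_jq_j+p.
\]
Since $|z_l|=1$, this gives $Q(q_j,q_k)=Q(zq_j,zq_k)=a_j\overline{a_k}\,Q(q_j,q_k)$. Hence $Q(q_j,q_k)=0$ for $j\neq k$. It also gives $Q(zq_j,q_j)=a_jQ(q_j,q_j)$. Taking real parts and subtracting $c\,Q(q_j,q_j)$, we find
\begin{equation}\label{eq:key}
(\Re a_j-c)\,Q(q_j,q_j)=\frac1L\sum_l w_l\,(\Re z_l-c)\,|q_j(z_l)|^2\geq0.
\end{equation}
As $\Re a_j>c$, the form $Q$ is positive semidefinite on the span of $p,q_1,\dots,q_r$. This span has dimension $r+1$, because $1$ and the functions $1/(z-a_j)$ are linearly independent. The min-max principle yields $\sigma_r^2\geq\lambda$.

If $\lambda<1$, the inequality in \eqref{eq:key} is strict, since $q_j$ cannot vanish at all $M$ nodes on $\Gamma$. Then $Q$ is positive definite on the span of $q_1,\dots,q_r$, and $\sigma_{r-1}^2>\lambda$.
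\end{proof}

\subsection{Monotonicity of the index mapping}

Let $u_0,\dots,u_{M-1}$ and $v_0,\dots,v_{N-1}$ be real unit eigenvectors of $T_{M,N}$ and $T_{N,M}$ respectively, both listed by decreasing eigenvalue. The mapping $\mathcal G'_{N,M}$ of \cite{MH} sends the index of a singular value to the index of the corresponding tridiagonal eigenvector. The theorem there says that this mapping is increasing, that is, the identity. This is part (a) below.

\begin{thm}\label{thm:main}
Let $1\leq N\leq M\leq L$ be integers, and let $d=\max(0,M+N-L)$.
\begin{enumerate}[(a)]
\item For $j=0,\dots,N-1$ we have $A'Av_j=\sigma_j^2v_j$, and $Av_j=\epsilon_j\sigma_ju_j$ with $|\epsilon_j|=1$.
\item The first $d$ singular values equal $1$. The others satisfy $1>\sigma_d>\dots>\sigma_{N-1}>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\theta_0>\dots>\theta_{N-1}$ be the eigenvalues of $T_{N,M}$. By (\ref{p:simple}) and (\ref{p:inter}) we have $A'Av_j=\lambda_jv_j$, where the $\lambda_j$ are the $\sigma_j^2$ in some order. By (\ref{p:inter}) and injectivity, $Av_j$ is an eigenvector of $T_{M,N}$ with eigenvalue $\theta_j$. In particular, $T_{M,N}$ has the $j$ eigenvalues $\theta_0,\dots,\theta_{j-1}$ above $\theta_j$.

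The vector $\sqrt L\,Av_j$ consists of the samples of
\[
\phi_j(x)=\sum_{k=-n}^n v_j[k]\,e^{2\ii hkx}=e^{-2\ii hnx}\,v_j(e^{2\ii hx}).
\]
Since $v_j$ is even or odd, $\phi_j$ or $\ii\phi_j$ is real. By (\ref{p:sturm}) it has at least $j$ zeros in $[-m,m]$, and $x\mapsto e^{2\ii hx}$ maps this interval injectively into $\Gamma$. Lemma~\ref{lem:zeros} gives $\sigma_j^2\geq\lambda_j$ for every $j$. Both sides have the same sum, so $\lambda_j=\sigma_j^2$.

No $\phi_j$ has more than $N-1$ zeros in $[-m,m]$. By (\ref{p:sturm}) again, $T_{M,N}$ has at most $N-1$ eigenvalues above $\theta_{N-1}$, and these must be $\theta_0,\dots,\theta_{N-2}$. Thus $Av_j$ is a multiple of $u_j$, which proves (a).

If $j\geq1$ and $\sigma_j<1$, the second part of Lemma~\ref{lem:zeros} gives $\sigma_{j-1}>\sigma_j$. Finally, \eqref{eq:parseval} shows that $\|Af\|=\|f\|$ precisely when $f$ vanishes at the $L-M$ nodes outside $\Gamma$. These polynomials form a space of dimension $d$, which proves (b).
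\end{proof}

\begin{remark}
The continuation argument in \cite{MH} takes the eigenvalues of $A'A$ to be distinct. By (b), this is true if and only if $M+N\leq L+1$. That the value $1$ can be repeated was already pointed out in \cite{Xu}; see also \cite{Dirckx}. In terms of the extension length, it is repeated when $N>(T-1)(M-1)$, for instance when $T=1.1$ and $M\leq10N$. The numbering of the equal singular values is then a convention, and (a) is the precise meaning of monotonicity.
\end{remark}

The definitions of $A$, $u_j$ and $v_j$ also make sense for $M<N\leq L$. The ordering in that case was reported without proof in \cite[\S4.1, Remark 1]{MH}.

\begin{cor}
Let $1\leq M<N\leq L$ be integers. Then $A$ has $M$ nonzero singular values $\sigma_0\geq\dots\geq\sigma_{M-1}$. They satisfy (b) with $M$ and $N$ exchanged, and (a) holds for $j=0,\dots,M-1$.
\end{cor}

\begin{proof}
The transpose of $A$ is the matrix \eqref{eq:A} with $M$ and $N$ exchanged, so Theorem~\ref{thm:main} applies to it. This gives (b). Taking complex conjugates in (a) gives $AA'u_j=\sigma_j^2u_j$ and $A'u_j=\overline{\epsilon_j}\sigma_jv_j$ with $|\epsilon_j|=1$. Hence $Av_j=\epsilon_j\sigma_ju_j$ and $A'Av_j=\sigma_j^2v_j$.
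\end{proof}

\subsection{Adaptation for the continuous FE}

Slepian's ordering theorem \cite{Slepian}, which is the starting point in \cite{MH}, can now be recovered as a consequence. Fix $N\geq1$ and a real $T>1$. For $j,k=-n,\dots,n$, let
\[
\bar A_{j,k}=\frac1{2\pi}\int_{-\pi/T}^{\pi/T}e^{\ii(k-j)t}\,dt,\qquad
\bar T_{k,k}=k^2\cos\frac\pi T,\qquad
\bar T_{k,k+1}=\bar T_{k+1,k}=\frac{(n+1+k)(n-k)}2\quad(k<n),
\]
with all other entries of $\bar T$ equal to zero.

\begin{cor}
The eigenvectors of $\bar T$, listed by decreasing eigenvalue, are eigenvectors of $\bar A$ with strictly decreasing eigenvalues.
\end{cor}

\begin{proof}
Let $L\to\infty$ with $M=\lfloor L/T\rfloor$. Then $A'A\to\bar A$ and $(T_{N,M}+\cos(hM)I)/(2h^2)\to\bar T$. As in (\ref{p:simple}), $\bar T$ has simple eigenvalues. So the $v_j$ converge to its eigenvectors up to sign, and Theorem~\ref{thm:main}(a) gives the claim with nonincreasing eigenvalues.

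For $\bar A$, the identities \eqref{eq:parseval} hold with the sums replaced by integrals over the unit circle and over the arc $\Re z>c$, where now $c=\cos(\pi/T)$. Thus all eigenvalues lie in $(0,1)$, and \eqref{eq:key} holds with an integral on the right. A repeated eigenvalue would have an eigenpolynomial $p\neq0$ vanishing at $a_1=e^{\ii\pi/T}$. The left side of \eqref{eq:key} would then be zero and the right side positive.
\end{proof}

\section{An example}\label{sec:example}

Take $L=6$, $M=5$ and $N=3$, which corresponds to $T=3/2$. The only node outside $\Gamma$ is $-1$, and
\[
T_{3,5}=\frac{\sqrt3}{4}\begin{bmatrix}1&1&0\\1&2&1\\0&1&1\end{bmatrix},\qquad
A'A=I-\frac16\begin{bmatrix}1&-1&1\\-1&1&-1\\1&-1&1\end{bmatrix}.
\]
The eigenvalues of $T_{3,5}$ are $3\sqrt3/4$, $\sqrt3/4$ and $0$. Up to scaling, the eigenvectors are the polynomials $(1+z)^2$, $1-z^2$ and $1-z+z^2$, which have $0$, $1$ and $2$ zeros on $\Gamma$. Their eigenvalues for $A'A$ are $1$, $1$ and $1/2$. The two orders agree, and the singular value $1$ occurs $M+N-L=2$ times.

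\end{document}
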